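# An Optimal Truncated Autocorrelation-Run Formula for Binary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai's formula expresses the autocorrelation $C_s(t)$ of a binary sequence of period $N$ through the numbers of strings of up to $t-1$ consecutive runs. We determine how accurately $C_s(t)$ can be recovered from strings of at most $L$ runs. For $L<t\le 2L+2$ we give a linear formula with error at most $2N\lfloor (t-L)^2/4\rfloor/(2L-t+3)$. It holds for every correlation of even order with shifts in $[0,t]$, and Cai's formula is the case of order two with $L=t-1$. In the worst case over all periods, the least possible error for $C_s(t)/N$ is asymptotic to $\min\{1,2\lfloor (t-L)^2/4\rfloor/L\}$ as $L\to\infty$, uniformly in $t>L$. It equals the trivial value $1$ exactly when $\sqrt t-\sqrt L\ge1$.

## 1 Introduction

Let $s=(s_x)_{x\in\mathbb Z}$ be a non-constant binary sequence with period $N$, not necessarily the least one. For $0\le t_1<\dots<t_{2m}$, its *correlation of order $2m$* is

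$$C_s(t_1,\dots,t_{2m})=\sum_{x=0}^{N-1}(-1)^{s_{x+t_1}+\dots+s_{x+t_{2m}}},$$

and $C_s(t)=C_s(0,t)$ is its *autocorrelation function*. A *run* is a maximal block of equal symbols. Let $\gamma$ be the number of runs per period. Let $\mathcal N_s(R_{i_1}\cdots R_{i_\ell})$ be the number of strings of consecutive runs with lengths $i_1,\dots,i_\ell$ that start in a given period.

Runs and autocorrelation are the subjects of two of Golomb's randomness postulates [1]. Cai [2] connected them by proving

$$C_s(t)=N-2t\gamma-4\sum_{i=i_1+\dots+i_\ell<t}(-1)^\ell(t-i)\,\mathcal N_s(R_{i_1}\cdots R_{i_\ell}).\tag{1.1}$$

Willms [3] shortened the proof and treated the aperiodic autocorrelation, noting that the aperiodic relation essentially goes back to an earlier run correlation technique. Orozco López [4] applied (1.1) to families of sequences. An analogous alternating series for the axis crossings of a random process is classical [5]. These identities use all run strings up to the relevant length, however many runs they contain.

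Here we allow only strings of at most $L$ runs. We extend (1.1) to a formula with an explicit error bound, valid for $L<t\le2L+2$ and for all even orders. We then find the asymptotically smallest worst-case error for $C_s(t)$, among all linear or nonlinear formulas and under any prescribed upper bound on $\gamma/N$. In particular, strings of $t-o(\sqrt t)$ runs determine $C_s(t)$ up to $o(N)$ for every sequence. On the other hand, sequences of large period can agree on all counts of strings of at most $(\sqrt t-1)^2$ runs while their values of $C_s(t)/N$ are arbitrarily close to $1$ and $-1$. Only periodic correlations are considered.

Section 2 fixes notation and records two elementary facts. Section 3 states and proves the theorems. Section 4 gives examples, and Section 5 gives two applications.

## 2 Preliminaries

Throughout, $\mathbb N=\{1,2,\dots\}$, the integers $t,L$ satisfy $1\le L<t$, and

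$$D=t-L,\qquad M=\lfloor D^2/4\rfloor,\qquad H=L-D+3=2L-t+3.$$

### 2.1 The Derivative

The *derivative* of $s$ is the sequence $e_x=s_{x-1}\oplus s_x$. It has $\gamma$ ones per period. For a word $v$, let $\#_e(v)$ be the number of its occurrences in $e$ per period. The empty word occurs $N$ times. For $f:\{0,1\}^t\to\mathbb R$, put

$$S_f(s)=\sum_{x=0}^{N-1}f(e_{x+1}\cdots e_{x+t}).$$

For $A\subseteq\{1,\dots,t\}$, let $\chi_A(w)=\prod_{u\in A}(-1)^{w_u}$ and $C_s[A]=S_{\chi_A}(s)$. If $t_{2m}\le t$, then

$$C_s(t_1,\dots,t_{2m})=C_s[A]\qquad\text{for }A=(t_1,t_2]\cup\dots\cup(t_{2m-1},t_{2m}].$$

The autocorrelation $C_s(t)$ corresponds to $A=\{1,\dots,t\}$, and in that case we write $\chi$ for $\chi_A$. Correlations of odd order are not functions of the run lengths, since complementing $s$ changes their sign.

### 2.2 Run Strings and Visible Words

For a composition $p=(i_1,\dots,i_\ell)$, write $R^p=R_{i_1}\cdots R_{i_\ell}$, $|p|=\ell$ and $\|p\|=i_1+\dots+i_\ell$. Then

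$$\mathcal N_s(R^p)=\#_e(10^{i_1-1}1\cdots10^{i_\ell-1}1).\tag{2.1}$$

A *$(t,L)$-expression* is a linear combination of $N$, $\gamma$ and the numbers $\mathcal N_s(R^p)$ with $\|p\|<t$ and $|p|\le L$, whose coefficients do not depend on $s$.

Call a word *visible* if it has at most $L-1$ ones apart from its first and last letters. Every word of length at most $L+1$ is visible. The next lemma is the standard reduction to words that neither begin nor end with $0$ (see [6]), with the number of ones kept track of.

**Lemma 2.1** *If $v$ is visible and has length at most $t$, then $\#_e(v)$ is a $(t,L)$-expression.*

**Proof** Use induction on the number of zeros. If $v=0v'$, then $\#_e(v)=\#_e(v')-\#_e(1v')$, and both words on the right are visible and have fewer zeros. The case $v=v'0$ is symmetric. Otherwise $v$ is empty, or $v=1$, or $v$ is a word as in (2.1) with $|p|\le L$ and $\|p\|<t$. □

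Write $s\sim_L s'$ if $\mathcal N_s(R^p)=\mathcal N_{s'}(R^p)$ for all $p$ with $|p|\le L$, whatever the value of $\|p\|$. Such sequences have the same $N$ and $\gamma$. By (2.1) and Lemma 2.1, applied with arbitrarily large $t$, we have $s\sim_Ls'$ if and only if every visible word occurs equally often in the two derivatives.

### 2.3 Observations

When no string is omitted, (1.1) extends easily to all even orders. For $p=(i_1,\dots,i_\ell)$, let

$$\kappa_A(p)=\sum_{u\in A,\ u+\|p\|\in A}(-1)^{|\{1\le j<\ell\ :\ u+i_1+\dots+i_j\in A\}|}.$$

**Proposition 2.2** *For every $A\subseteq\{1,\dots,t\}$,*

$$C_s[A]=N-2|A|\gamma+4\sum_{\|p\|<t}\kappa_A(p)\,\mathcal N_s(R^p).\tag{2.2}$$

**Proof** Induction on $n$ gives

$$(-1)^n=1-2n+4\sum_{1\le a<b\le n}(-1)^{b-a-1}.$$

Apply this to the $n$ ones of $e$ in $x+A$ and sum over $x$. The first two terms give $N-2|A|\gamma$. Two ones at $x+u$ and $x+u'$, with $u<u'$ in $A$, delimit a string $R^p$ with $\|p\|=u'-u$. The exponent $b-a-1$ counts the ones of $x+A$ between them, which is the exponent in $\kappa_A(p)$. □

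For $A=\{1,\dots,t\}$ we have $\kappa_A(p)=(-1)^{|p|-1}(t-\|p\|)$, and (2.2) becomes (1.1).

## 3 Main Result

The first theorem is the truncated formula. The other two describe its optimality.

**Theorem 3.1** *Let $L<t\le 2L+2$. For every $A\subseteq\{1,\dots,t\}$ there is a $(t,L)$-expression $\Phi$ such that, for all $s$,*

$$\big|C_s[A]-\Phi(s)\big|\le\frac{2M}{H}\,\min\Big\{N,\ \Big(1+\frac{2D}{L}\Big)\gamma\Big\}.\tag{3.1}$$

*It is given by (2.2) if $L=t-1$, and by (3.7) otherwise. The same statement holds for $S_f$, for every $f:\{0,1\}^t\to[-1,1]$, with a suitable $\Phi$ and with $2M$ replaced by $(D+\frac12)^2/2$.*

For $0<\rho\le1$, define

$$\varepsilon(t,L,\rho)=\inf_\Phi\ \sup_{s:\ \gamma\le\rho N}\frac{|C_s(t)-\Phi(s)|}{N}.$$

Here $s$ ranges over sequences of all periods, and $\Phi$ ranges over all functions of the counts $\mathcal N_s(R^p)$ with $|p|\le L$. On each $\sim_L$-class, the best value of $\Phi$ is the midpoint of the range of $C_s(t)$. Hence

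$$\varepsilon(t,L,\rho)=\sup\Big\{\frac{|C_s(t)-C_{s'}(t)|}{2N}:\ s\sim_Ls',\ \gamma\le\rho N\Big\}\le1.\tag{3.2}$$

**Theorem 3.2** *As $L\to\infty$, uniformly in $t>L$ and $0<\rho\le1$,*

$$\varepsilon(t,L,\rho)=\big(1+O(L^{-1/4})\big)\,\min\Big\{1,\frac{2M}{L}\Big\}\,\min\Big\{1,\frac{\rho t}{L}\Big\}.$$

*This accuracy is achieved by $(t,L)$-expressions.*

**Theorem 3.3** *For all $1\le L<t$, we have $\varepsilon(t,L,1)=1$ if and only if $\sqrt t-\sqrt L\ge1$.*

### 3.1 The Truncated Formula

If $D=1$, every word of length $t$ is visible, and Theorem 3.1 follows from Proposition 2.2 and Lemma 2.1. In this subsection we therefore assume $D\ge2$ and $H\ge1$.

We shall expand $S_f$ over pairs of zeros of $e$. The pairs that do not fit into a visible word form a staircase region. We cut this region into pieces whose sums telescope, and estimate each piece from one visible word.

Fix $c\in\mathbb Z$. The *windows at $c$* are the $H$ intervals

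$$W=[c-h+1,\ c+t-h],\qquad D-1\le h\le L+1.$$

Each has length $t$, with at most $L+1$ positions in $(-\infty,c]$ and at most $L+1$ positions in $(c,\infty)$.

Let $l_1>l_2>\cdots$ be the positions of the zeros of $e$ in $(-\infty,c]$, and let $r_1<r_2<\cdots$ be those in $(c,\infty)$. If $e$ has no zeros, put $l_a=-\infty$ and $r_b=\infty$.

For $a,b\in\{0,1,\dots,\infty\}$, change every zero of $e$ other than $l_1,\dots,l_a,r_1,\dots,r_b$ into a one. Let $f_W(a,b)$ be the value of $f$ on the resulting word in $W$. For $a,b\in\mathbb N$, put

$$\nabla f_W(a,b)=f_W(a,b)-f_W(a-1,b)-f_W(a,b-1)+f_W(a-1,b-1).$$

This vanishes unless $[l_a,r_b]\subseteq W$. Let

$$\Omega=\{(a,b)\in\mathbb N^2:\ \text{at least $L$ ones lie between $l_a$ and $r_b$}\}.$$

This set is closed under increasing either coordinate. Its complement in $\mathbb N^2$ is finite, because $e$ is periodic and contains a one. Summing over the windows at $c$, define

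$$V(c)=\sum_W\Big(f_W(\infty,0)+f_W(0,\infty)-f_W(0,0)+\sum_{(a,b)\in\mathbb N^2\setminus\Omega}\nabla f_W(a,b)\Big),$$

$$X(c)=\sum_W\sum_{(a,b)\in\Omega}\nabla f_W(a,b).$$

By telescoping, $V(c)+X(c)=\sum_Wf_W(\infty,\infty)$. Therefore

$$H\,S_f(s)=\sum_{c=0}^{N-1}\big(V(c)+X(c)\big).\tag{3.3}$$

Call a function of $(e,c)$ *local* if it is a fixed finite linear combination of indicators of events "$e_{c+i}\cdots e_{c+j}=v$", with $v$ visible and of length at most $t$. By Lemma 2.1, the sum of a local function over one period is a $(t,L)$-expression.

The function $V$ is local. Indeed, each of its first three terms depends on at most $L+1$ consecutive letters. The other terms that can be nonzero correspond to the intervals $[l_a,r_b]\subseteq W$ carrying a visible word. Each such term is determined by that word and by the positions of the interval and of $W$ relative to $c$.

It remains to approximate $X$ by a local function.

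**Definition 3.4** A *probe at $c$* is an interval $P$ containing exactly $L$ ones of $e$, of one of the following two kinds.

1. A *right probe* is $P=[l_a,y]$ with $y\ge c$ and $e_y=1$. Let $b-1$ be the number of zeros in $(c,y]$. We require $b\ge2$ or $a=b=1$.
2. A *left probe* is $P=[y,r_b]$ with $y\le c$ and $e_y=1$. Let $a-1$ be the number of zeros in $[y,c]$. We require $a\ge2$.

The *corner* of $P$ is $(a,b)$. Its *level* $k=a+b-1$ is the number of zeros in $P$. Its *weight* is $\pi(P)=1$ if $k=1$, and otherwise

$$\pi(P)=\frac{b-1}{k(k-1)}\ \text{ for a right probe},\qquad \pi(P)=\frac{a-1}{k(k-1)}\ \text{ for a left probe}.$$

Let $P^+$ be $P$ extended by one position beyond $y$. Then $P^+\subseteq[l_a,r_b]$. Since $P^+$ has length $L+k+1$,

$$\text{at most }\max\{D-k,0\}\text{ windows contain }P^+.\tag{3.4}$$

For $b\ge2$, a right probe with corner $(a,b)$ exists exactly when the $L$th one after $l_a$ lies between $r_{b-1}$ and $r_b$. Equivalently, $(a,b-1)\notin\Omega$ and $(a,b)\in\Omega$. Symmetrically, for $a\ge2$, a left probe with corner $(a,b)$ exists exactly when $(a-1,b)\notin\Omega$ and $(a,b)\in\Omega$. So the probes of level at least $2$ correspond bijectively to the unit steps from $\mathbb N^2\setminus\Omega$ into $\Omega$.

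Put $\operatorname{quad}(P)=[a,\infty)\times[b,\infty)$. Put $\operatorname{line}(P)=\{a\}\times[b,\infty)$ for a right probe, and $\operatorname{line}(P)=[a,\infty)\times\{b\}$ for a left probe. The following decomposition is the source of the sharp constant.

**Lemma 3.5** *Either there is no probe at $c$ and $X(c)=0$, or*

$$\sum_P\pi(P)=1\qquad\text{and}\qquad \mathbf 1_\Omega=\sum_P\pi(P)\big(\mathbf 1_{\operatorname{quad}(P)}+(k-1)\mathbf 1_{\operatorname{line}(P)}\big).\tag{3.5}$$

**Proof** Suppose first that $(1,1)\in\Omega$. Then $\Omega=\mathbb N^2$, and the only possible probe is $[l_1,l_1+L]$, of level $1$. If $l_1\ge c-L$, it is a probe and (3.5) holds. If $l_1<c-L$, there is no probe, and $X(c)=0$ because no window contains $l_1$.

Now let $(1,1)\notin\Omega$, so that no probe has level $1$. Consider the path of the classical Pólya urn. It starts at $Z_1=(1,1)$. From $(a,b)$ it moves to $(a+1,b)$ with probability $a/(a+b)$, and to $(a,b+1)$ otherwise. The point $Z_k$ is uniform on the $k$ points with $a+b-1=k$. This follows by induction, since a point with $a+b=k+2$ is reached with probability

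$$\frac1k\cdot\frac{(a-1)+(b-1)}{k+1}=\frac1{k+1}.$$

Let $(a^*,b^*)$ be the first point of the path in $\Omega$. No point with $a<a^*$ and $b<b^*$ lies in $\Omega$, since it is coordinatewise at most the preceding point of the path. Hence $\Omega$ is the disjoint union of

- the quadrant $[a^*,\infty)\times[b^*,\infty)$,
- the rows $\Omega\cap(\{a\}\times\mathbb N)$ with $a<a^*$,
- the columns $\Omega\cap(\mathbb N\times\{b\})$ with $b<b^*$.

For each $a<a^*$ the path visits $\{a\}\times\mathbb N$ outside $\Omega$, so the corresponding row is the line of a right probe. Likewise, each of these columns is the line of a left probe.

Let $P$ be a right probe with corner $(a,b)$ and level $k$. The path enters $\Omega$ by the step from $(a,b-1)$ to $(a,b)$ with probability

$$\frac1{k-1}\cdot\frac{b-1}{k}=\pi(P).$$

The row $\operatorname{line}(P)$ is used exactly when the first coordinate passes from $a$ to $a+1$ while the second is at most $b-1$. This happens exactly when the first coordinate of $Z_k$ exceeds $a$, which has probability $(b-1)/k=(k-1)\pi(P)$. Left probes are symmetric.

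The path enters $\Omega$ exactly once, so the weights sum to $1$. Taking expectations in the disjoint union gives the second identity. □

**Proof of Theorem 3.1:**

Let $f=\chi_A$. With $(a,b)$ and $k$ denoting the corner and level of $P$, define

$$Y(c)=2\sum_Pk\,\pi(P)\sum_{W\supseteq P^+}f_W(a-1,b-1),\tag{3.6}$$

$$\Phi(s)=\frac1H\sum_{c=0}^{N-1}\big(V(c)+Y(c)\big).\tag{3.7}$$

By (3.4), only probes of level $k<D$ contribute to $Y$. Such a probe has length less than $t$. Its word is visible, because one of its $L$ ones is an end letter. Whether an interval is a probe, and its corner, are determined by its word and its position relative to $c$. The zeros retained in $f_W(a-1,b-1)$ all lie in $P$. Thus $Y$ is local, and $\Phi$ is a $(t,L)$-expression.

Since $\chi_A$ is a product over positions, for each $W$ we can write $f_W(a,b)=\alpha_a\beta_b$ with $\alpha_a,\beta_b\in\{1,-1\}$. The sum of $\nabla f_W$ over a possibly infinite rectangle $[a,a']\times[b,b']$ is

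$$(\alpha_{a'}-\alpha_{a-1})(\beta_{b'}-\beta_{b-1})\in\{0,\ 4f_W(a-1,b-1)\}.$$

So the sums over $\operatorname{quad}(P)$ and over $\operatorname{line}(P)$ each differ from $2f_W(a-1,b-1)$ by $2$. Both sums vanish unless $W\supseteq P^+$. Lemma 3.5 and (3.4) now give

$$|X(c)-Y(c)|\le2\sum_P\pi(P)\,k\max\{D-k,0\}\le2M.\tag{3.8}$$

Moreover, $X(c)=Y(c)=0$ unless there is a probe of level less than $D$ at $c$. Call $c$ *active* in that case. An active position lies in an interval with $L$ ones and fewer than $D$ zeros. Pair each active zero with the $L$ ones of such an interval, making the choices periodically. A given one can be paired only with the $D-1$ nearest zeros on either side of it. So there are at most $2D\gamma/L$ active zeros per period, and at most $\min\{N,(1+2D/L)\gamma\}$ active positions. With (3.3) and (3.8), this proves (3.1).

For general $f$ with $|f|\le1$, we change the estimates used in $Y$ for the windows $W\supseteq P^+$. The sum over $\operatorname{quad}(P)$ is

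$$f_W(\infty,\infty)-f_W(a-1,\infty)-f_W(\infty,b-1)+f_W(a-1,b-1).$$

We keep the last term, with error at most $3$. The sum over the line of a right probe is

$$f_W(a,\infty)-f_W(a-1,\infty)-f_W(a,b-1)+f_W(a-1,b-1).$$

We keep the last two terms, with error at most $2$. Left probes are symmetric. The kept terms involve only zeros in $P$, so with the weights of (3.5) they again form a local function. The bound (3.8) becomes

$$\sum_P\pi(P)(2k+1)\max\{D-k,0\}\le\tfrac12\big(D+\tfrac12\big)^2,$$

and the rest is unchanged. □

### 3.2 Optimality

We construct two families of cyclic words and join each family into one sequence. Occurrences and windows in a cyclic word are counted per period of its periodic extension.

**Lemma 3.6** *Let $\mathcal E_0,\mathcal E_1$ be nonempty finite families of cyclic binary words, each word containing a one. Suppose every visible word has the same total count in both families. Let $\lambda$ and $\omega$ be their common total length and number of ones. Let $K_j$ be the sum of $\chi$ over all windows of length $t$ in $\mathcal E_j$. Then*

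$$\varepsilon(t,L,\rho)\ge\frac{|K_0-K_1|}{2\max\{\lambda,\omega/\rho\}}.$$

**Proof** Suppose $u$ contains a one, and replace a cyclic word $u^{L+2}y$ by $u^{L+3}y$, inserting the new copy of $u$ in front. From an old position, the infinite words read before and after the insertion share a prefix with at least $L+2$ ones. From a new position, the word read shares such a prefix with the corresponding shift of $uuu\cdots$. A visible word $v$ has at most $L+1$ ones, so its count increases by exactly $\#_u(v)$.

Start with the cyclic word $0^z\prod_uu^{L+2}$, the product being over the members of both families. For $j=0,1$, insert $Q$ further copies of each member of $\mathcal E_j$ into its block. The two resulting words have equal counts of all visible words.

Take the least $z\ge0$ for which their density of ones is at most $\rho$. As $Q\to\infty$, their length is $Q\max\{\lambda,\omega/\rho\}+O(1)$, and their sums of $\chi$ are $QK_j+z+O(1)$. Written twice, each word has an even number of ones, so it is one period of the derivative of a binary sequence. Apply (3.2) and let $Q\to\infty$. □

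Write $B(m,k)=\sum_{i=0}^k\binom mi$. The next construction adapts the familiar fact that the even-weight and odd-weight words of length $n$ have the same distribution on any $n-1$ coordinates.

**Lemma 3.7** *Let $k,g,n\in\mathbb N$ and $t_0=L+k+g$. Suppose $k+g\le D$ and $2\le n\le t_0\le ng$. Then*

$$\varepsilon(t,L,\rho)\ge\frac{2B(n-2,k-1)}{B(n-1,k)}\,\min\Big\{1,\frac{\rho t}{t_0}\Big\}.$$

**Proof** Choose a cyclic *template* of length $t$ with $n$ stars, $t_0-n$ ones and $t-t_0$ zeros, having at most $g-1$ ones between consecutive stars. This is possible because $t_0-n\le n(g-1)$.

Let $U$ be the set of binary words of length $n-1$ with at most $k$ zeros. Write its elements as $\alpha w$, where $\alpha$ is a letter, and let $z(w)$ be the number of zeros of $w$. For $j=0,1$, define $\sigma_j(\alpha w)=w\beta$ as follows.

- If $z(w)=k$, then $\alpha=1$, and we put $\beta=1$.
- If $z(w)<k$, choose $\beta$ so that $z(\alpha w\beta)\equiv j\pmod2$.

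Both maps are permutations of $U$, since $w\beta\in U$ determines $\alpha$.

Now define a permutation of $U\times\mathbb Z_t$ with output. If the template has a letter at $y$, the state $(u,y)$ outputs that letter and moves to $(u,y+1)$. If it has a star, the state outputs the first letter of $u$ and moves to $(\sigma_ju,y+1)$. Let $\mathcal E_j$ consist of the words output by the cycles. In both families the positions are indexed by $U\times\mathbb Z_t$. From $(\alpha w,y)$ one reads the template from $y$ onwards, with its first $n$ stars filled by $\alpha w\beta$.

Compare these readings for $j=0$ and $j=1$. They agree before the $n$th star. Strictly between the first and $n$th stars, the number of ones is at least

$$(t_0-n)-(g-1)+(n-2)-z(w)=L+k-1-z(w).$$

If $z(w)<k$, this is at least $L$. If $z(w)=k$, it is $L-1$, and the $n$th star is a further one in both readings. In either case the readings share a prefix with at least $L$ ones after its first letter. No proper extension of this prefix is visible. So the readings begin with the same visible words, and the families satisfy the hypotheses of Lemma 3.6.

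The first $t$ letters of a reading cover exactly $n$ stars. If $z(w)=k$, these letters are the same in both families. If $z(w)<k$, then $\chi$ takes the value $(-1)^{t_0-j}$ on them. There are $2tB(n-2,k-1)$ states of the second kind, so

$$|K_0-K_1|=4tB(n-2,k-1).$$

Finally, $\lambda=tB(n-1,k)$ and $\omega\le t_0B(n-1,k)$. Lemma 3.6 gives the claim. □

**Lemma 3.8** *If $1\le k\le n/2$, then*

$$\frac{2B(n-2,k-1)}{B(n-1,k)}\ge\frac{2k}{n+\sqrt n}.$$

**Proof** Put $m=n-2$ and $q=k-1\le m/2$. Let $J$ take the values $j=0,\dots,q$ with probabilities $\binom mj/B(m,q)$. The identity $(m-j)\binom mj=(j+1)\binom m{j+1}$ gives

$$\mathbb E(m-2J)=\frac{k\binom mk}{B(m,q)},\qquad \mathbb E[(m-J)(q-J)]=\mathbb E[J(q-J+1)].$$

By the second equation,

$$2\,\mathbb E[(q-J)^2]\le\mathbb E[(m-2J)(q-J)]=\mathbb EJ\le n/2,$$

so $\mathbb E(q-J)\le\sqrt n/2$. Since $B(m+1,k)=2B(m,q)+\binom mk$, the first equation gives

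$$\frac{B(m+1,k)}{2B(m,q)}=1+\frac{\mathbb E(m-2J)}{2k}=\frac{n+2\,\mathbb E(q-J)}{2k}\le\frac{n+\sqrt n}{2k}.\qquad\square$$

**Proof of Theorem 3.2:**

For $D=1$ both sides vanish, so let $D\ge2$ and $L\ge2$.

*Upper bound.* Suppose $2M>L$. Let $\Phi$ be the sum of $\chi$ over those windows of length $t$ that carry a visible word. It is a $(t,L)$-expression by Lemma 2.1. Every omitted window has at least $L$ ones, and the $N$ windows have $t\gamma$ ones in total. The error is therefore at most $\min\{N,t\gamma/L\}$, as required.

Suppose $2M\le L$. Then $D^2\le2L+1$, and Theorem 3.1 gives an error of at most $(1+O(L^{-1/2}))(2M/L)\rho N$. This suffices, since $\rho\le\min\{1,\rho t/L\}$.

*Lower bound.* Let $D'$ be the largest integer in $[2,D]$ with $2\lfloor D'^2/4\rfloor\le L$. Then $D'=O(\sqrt L)$. Put

$$k=\lfloor D'/2\rfloor,\qquad g=\lceil D'/2\rceil,\qquad t_0=L+D',\qquad n=\lceil t_0/g\rceil.$$

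We have $n\ge L/g\ge2k$ and $n\le t_0\le ng$, so Lemmas 3.7 and 3.8 apply. Both $t_0$ and $ng$ equal $L+O(\sqrt L)$, and $n^{-1/2}=O(L^{-1/4})$. Hence

$$\varepsilon(t,L,\rho)\ge\big(1-O(L^{-1/4})\big)\,\frac{2kg}{L}\,\min\Big\{1,\frac{\rho t}{L}\Big\}.$$

If $D'=D$, then $kg=M$. If $D'<D$, then maximality gives $2(kg+g)=2\lfloor(D'+1)^2/4\rfloor>L$, so $2kg/L\ge1-O(L^{-1/2})$. In both cases the lower bound follows. □

**Proof of Theorem 3.3:**

The condition $\sqrt t-\sqrt L\ge1$ is equivalent to $(D+1)^2\ge4t$.

Suppose it holds, so that $D\ge2$. Take $n=\lceil(D+1)/2\rceil$, $g=\lfloor(D+1)/2\rfloor$ and $k=n-1$. Then $k+g=D$ and $2\le n\le t_0=t\le ng$. Lemma 3.7 gives $\varepsilon(t,L,1)\ge2\cdot2^{n-2}/2^{n-1}=1$.

Conversely, suppose $\varepsilon(t,L,1)=1$. By (3.2) there are pairs $s\sim_Ls'$ with $C_s(t)/N\to1$ and $C_{s'}(t)/N\to-1$. Along a subsequence, the frequencies of the words of length $t$ in their derivatives converge to probability distributions $\mu$ and $\mu'$. The first is supported on words of even weight and the second on words of odd weight, so their supports are disjoint.

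If two successive windows have the same parity, the second is the cyclic rotation of the first. This holds for all but a vanishing proportion of the windows, so $\mu$ and $\mu'$ are invariant under rotation. Also, for every visible $v$ of length at most $t$, they give the same mass to the words beginning with $v$.

In the union of the supports, choose a word $w$ with the largest number $K$ of zeros. Then $K\ge1$, as the supports are disjoint and nonempty. After a rotation, $w=v1^{G-1}$, where $v$ begins and ends with $0$ and $G\ge t/K$.

If $v$ were visible, some word in the other support would begin with $v$. By the maximality of $K$ that word would be $w$, which is impossible. So $v$ is not visible, and its number of ones satisfies $t-K-(G-1)\ge L$. Thus $K+G\le D+1$, and

$$t\le KG\le(D+1)^2/4.\qquad\square$$

## 4 Examples

**Example 4.1** Let $L=t-2\ge1$ and $f=\chi$. Put $n_0=\gamma$, and let $n_j$ count the strings of $j$ consecutive runs of length one. Only probes of level $1$ contribute, and (3.3) and (3.7) give

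$$C_s(t)-\Phi(s)=(-1)^t\big(4\,\#_e(01^L0)-2\,\#_e(01^L)\big)=4(-1)^t\Big(n_{t-1}-\frac{3n_{t-2}-n_{t-3}}2\Big).$$

So $\Phi$ is obtained from (1.1) by replacing $n_{t-1}$ with $(3n_{t-2}-n_{t-3})/2$. Its error is at most $2N/(t-1)$, and the constant $2$ is best possible as $t\to\infty$.

**Example 4.2** Let $t=10000$. Formula (1.1) uses strings of up to $9999$ runs. For $L=9980$, Theorem 3.1 and Lemmas 3.7 and 3.8, with $k=g=10$ and $n=1000$, give

$$0.0193<\varepsilon(t,L,1)<0.0201.$$

By Theorem 3.3, $\varepsilon(t,L,1)=1$ exactly when $L\le9801$.

**Example 4.3** The smallest case of $\varepsilon(t,L,1)=1$ is $t=4$, $L=1$. The sequences with runs $(R_2R_1R_1)^{2Q}$ and $(R_2)^{2Q}(R_1)^{4Q}$ have period $N=8Q$ and the same number of runs of each length. Their autocorrelations at shift $4$ are $-N$ and $N-8$.

## 5 Applications

### 5.1 Pattern Distributions

A word of length $t$ in the derivative is a pattern of length $t+1$ in $s$, up to complement. Strings of at most $L$ runs control the whole distribution of these patterns.

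**Corollary 5.1** *Let $L<t\le2L+2$, and let $s\sim_Ls'$ have derivatives $e,e'$. Then*

$$\sum_{w\in\{0,1\}^t}\big|\#_e(w)-\#_{e'}(w)\big|\le\frac{(D+\frac12)^2}{H}\,N.$$

**Proof** Let $f(w)$ be the sign of $\#_e(w)-\#_{e'}(w)$. The left side is $S_f(s)-S_f(s')$. Apply Theorem 3.1 to both sequences and use $\Phi(s)=\Phi(s')$. □

If $D\to\infty$ with $D^2\le2L$, the right side is $(1+o(1))D^2N/L$. By Theorem 3.2, the autocorrelations alone can differ by $(1-o(1))D^2N/L$. In this range the autocorrelation is therefore asymptotically the hardest to recover among all statistics $S_f$ with $|f|\le1$.

### 5.2 Zero Correlation Zones

Cai [2, Example 5.7] showed that a circulant Hadamard sequence of period $N>4$ must have a run of length two. The formula of order four gives a quantitative statement under a weaker hypothesis.

**Corollary 5.2** *If $C_s(1)=C_s(2)=C_s(3)=C_s(4)=0$, then $N/16\le\mathcal N_s(R_2)\le3N/16$.*

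**Proof** Formula (1.1) with $t=1,2,3$ gives $\gamma=N/2$, $\mathcal N_s(R_1)=N/4$ and $\mathcal N_s(R_1R_1)=\mathcal N_s(R_2)$. By (2.2) with $A=\{1,3\}$,

$$C_s(0,1,2,3)=N-4\gamma+4\mathcal N_s(R_2)+4\mathcal N_s(R_1R_1)=8\mathcal N_s(R_2)-N.$$

Put $y_x=(-1)^{s_x+s_{x+1}+s_{x+2}+s_{x+3}}$. Then $\sum_xy_xy_{x+1}=C_s(4)=0$. So $y$ changes sign $N/2$ times per period and takes each value at least $N/4$ times. Hence $|C_s(0,1,2,3)|=|\sum_xy_x|\le N/2$, which is the claim. □
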